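# RELIABILITY LIMITS OF LINEAR STOCHASTIC GRADIENT METHODS FOR NONCONVEX OPTIMIZATION UNDER HEAVY-TAILED NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Known high-probability lower bounds for unclipped SGD do not show that a nonlinear update is needed to find a stationary point. Restarting SGD and keeping the best iterate already gives logarithmic dependence on the failure probability $\delta$. We prove a limitation that survives restarts, momentum and iterate selection.

We consider smooth nonconvex objectives in unrestricted dimension, with gradient noise that has a bounded $\alpha$-th moment, $\alpha\in(1,2]$. A method is *linear* if each query draws a fresh sample at a linear combination of past stochastic gradients, with scalar coefficients chosen independently of the samples. Fix the problem constants and $a>0$, and let $q=\alpha/(\alpha-1)$ and $\delta=\exp(-\varepsilon^{-a})$. We show that, as $\varepsilon\to0$, every linear method needs $\widetilde\Omega\big(\varepsilon^{-q-2\alpha/(3\alpha-2)}\log(1/\delta)\big)$ samples to reach an $\varepsilon$-stationary point with probability $1-\delta$. This holds even if the method may return any point in the span of the gradients it has seen. A clipped and normalized method needs only $\mathcal O\big(\varepsilon^{-q-2}+\varepsilon^{-q}\log(1/\delta)\big)$ samples. Hence all linear methods are polynomially suboptimal when $a>4(\alpha-1)/(3\alpha-2)$, a threshold that tends to zero as $\alpha\to1$.

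## 1 INTRODUCTION

Gradient clipping and normalization are the usual defenses against heavy-tailed gradient noise (Zhang et al., 2020; Cutkosky & Mehta, 2021). Both act nonlinearly on the stochastic gradients. Many other components of an optimizer are linear, including learning-rate schedules, momentum, mini-batching, weight decay, averaging and restarts. Unmodified SGD is now known to converge under heavy-tailed noise, although slowly (Fatkhullin et al., 2025; Anonymous, 2026). It is therefore natural to ask whether a well-designed combination of linear components can make clipping unnecessary.

### 1.1 Reliability Question for Linear Methods under Heavy-Tailed Noise

**What Is Known and What Remains Open.** Anonymous (2026) determines the reliability frontier of SGD with deterministic learning rates in $(0,1/L]$. The best achievable $(1-\delta)$-quantile of the average squared gradient norm has order $\delta^{-1/\alpha}T^{-(\alpha-1)/\alpha}$. Sadiev et al. (2023) prove a polynomial dependence on $1/\delta$ for the last iterate of SGD, and expect similar examples to exist for all linear methods. Fatkhullin et al. (2025) give such examples for convex problems when the output is a combination of gradients fixed in advance.

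Each of these bounds fixes either the recursion or the output, and a simple modification escapes all of them. Run SGD independently $\lceil\log_2(1/\delta)\rceil$ times, each time with success probability $1/2$, and select the best iterate afterwards (Ghadimi & Lan, 2013). All queries remain linear, and the dependence on $\delta$ becomes logarithmic. Once selection is allowed, we know of no earlier lower bound for linear methods beyond those that apply to general algorithms. Table 1 summarizes the situation, which leaves the following question.

> Can a linear method, followed by an ideal choice of output, be as reliable as a nonlinear method? Or must the nonlinearity act during training?

Table 1: Closest lower bounds on the number of samples. Here $N=L\Delta/\varepsilon^2$ and $B=(\sigma/\varepsilon)^{\alpha/(\alpha-1)}$.

| Reference | Methods | Criterion | Lower bound | Allows restarts with selection? |
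|---|---|---|---|---|
| Sadiev et al. (2023) | SGD | last iterate, strongly convex | polynomial in $1/\delta$ | No |
| Fatkhullin et al. (2025) | fixed linear output | function value, convex | polynomial in $1/\delta$ | No |
| Anonymous (2026) | SGD, deterministic schedule | average squared gradient | polynomial in $1/\delta$ | No |
| Zhang et al. (2020) | also nonlinear methods | stationarity | $\Omega(BN)$, no separation | Yes |
| **This paper** | **all linear methods** | **any point in the gradient span** | $\widetilde\Omega\big(BN^{\alpha/(3\alpha-2)}\log(1/\delta)\big)$ | **Yes** |

The last row requires $\varepsilon\le\sigma$, $\delta\le1/25$, high dimension, and $N$ at least polylogarithmic in the number of samples.

### 1.2 Contributions

- **One hard problem for all linear methods.** For each budget and accuracy in the range of Theorem 2, we construct one objective and one oracle with i.i.d. seeds that is hard for every linear method. The coefficients may be random, negative or arbitrarily large, and memory is unlimited. On the failure event, the entire span of the observed gradients contains no $\varepsilon$-stationary point.
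- **A polynomial separation at high confidence.** When $B\ge\sqrt N$, a clipped and normalized method spends $\mathcal O(B)$ samples per unit of $\log(1/\delta)$. A linear method must spend $\widetilde\Omega(BN^{\alpha/(3\alpha-2)})$. For fixed problem constants and $\delta=\exp(-\varepsilon^{-a})$, the total sample complexities differ polynomially when $a>4(\alpha-1)/(3\alpha-2)$.
- **An argument that does not use the form of the recursion.** Heavy-tailed noise can imitate Cauchy noise at a small entropy cost. The iterates of a linear method then contain a sketch of its own coefficients, and the objective can react to that sketch. The bound also extends to deterministic matrix coefficients in sufficiently high dimension (Appendix D).

We do not prove a separation at constant $\delta$, and we do not claim that the exponent $\alpha/(3\alpha-2)$ is optimal.

**Notation.** The Euclidean and operator norms are written $\|\cdot\|$, and the $\ell_1$ norm is written $\|\cdot\|_1$. The letter $C$ stands for absolute constants. The letters $C_\alpha,c_\alpha$ stand for positive constants that depend only on $\alpha$. The symbol $\widetilde\Omega$ hides powers of the logarithm of the sample size. Throughout,
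$$q:=\frac{\alpha}{\alpha-1},\qquad \theta:=\frac{q}{q+2}=\frac{\alpha}{3\alpha-2}\in\Big[\frac12,1\Big),\qquad N:=\frac{L\Delta}{\varepsilon^2},\qquad B:=\Big(\frac\sigma\varepsilon\Big)^{q}.$$

## 2 Related Works

Gorbunov et al. (2020), Cutkosky & Mehta (2021), Sadiev et al. (2023) and Nguyen et al. (2023) prove high-probability guarantees for clipped methods. Hübler et al. (2025) do so for normalized mini-batch SGD. Our upper bound combines standard ingredients from this literature. We include it to provide a comparison point in which $\log(1/\delta)$ enters additively. Under sub-Gaussian noise, SGD itself has such an additive bound (Liu et al., 2023), so our separation is caused by the tails of the noise.

**Lower bounds for unclipped methods.** Beyond the works in Table 1, Drori & Shamir (2020) prove finite-variance lower bounds for SGD with aggregation, and Jin et al. (2026) compare the confidence dependence of SGD and Adam. Fatkhullin et al. (2025) also prove a tight nonconvex lower bound for SGD with nonincreasing steps. Armacki et al. (2026) study the long-term tail decay of SGD and clipped SGD. These results concern specific recursions.

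**Sources of the techniques.** We use a variant of the chain function of Carmon et al. (2020). We slow it down with the Bernoulli oracle of Arjevani et al. (2023), which Zhang et al. (2020) adapted to $\alpha$-th moments. Rare large shocks also drive the lower bound of Anonymous (2026). Cauchy sketches of the $\ell_1$ norm are due to Indyk (2006), and Datar et al. (2004) quantize them for hashing. The shifted-grid cover is standard in computational geometry (Chan, 1998). The new steps are to let the noise compute such a hash of the algorithm's coefficients, and to show that a few outliers disable every large bucket.

## 3 High-Probability Reliability of a Nonlinear Method

### 3.1 Problem Formulation

We minimize $f:\mathbb R^d\to\mathbb R$ starting from $\boldsymbol w^0=\boldsymbol 0$.

**Assumption 1** *Query $t$ returns $\boldsymbol g^t=\boldsymbol g(\boldsymbol w^t,\xi^t)$, where the seeds $\xi^t$ are i.i.d. For every $\boldsymbol w$,*
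$$\mathbb E\,\boldsymbol g(\boldsymbol w,\xi)=\nabla f(\boldsymbol w),\qquad \mathbb E\|\boldsymbol g(\boldsymbol w,\xi)-\nabla f(\boldsymbol w)\|^\alpha\le\sigma^\alpha .$$

**Assumption 2** *The gradient of $f$ is $L$-Lipschitz, $f$ attains its minimum, and $f(\boldsymbol 0)-\min f\le\Delta$.*

Let $\mathfrak P_\alpha$ be the class of such problems, in all dimensions. A point $\boldsymbol w$ is $\varepsilon$-stationary if $\|\nabla f(\boldsymbol w)\|\le\varepsilon$.

**Definition 1 (Linear method)** *A linear method with $T$ samples queries*
$$\boldsymbol w^t=-\sum_{s<t}h_{t,s}\,\boldsymbol g^s,\qquad t=0,\dots,T-1. \tag{1}$$
*The real array $(h_{t,s})$ may be random but is independent of the seeds. It may depend on $\alpha,L,\Delta,\sigma,\varepsilon,\delta$ and $T$.*

The class contains SGD with any preset schedule, heavy-ball and Nesterov momentum, extragradient steps, iterate averaging and weight decay. A mini-batch is a repeated query. Restarts, delays, and parallel replicas coupled by averaging or gossip are also included. Coefficients computed from the observed gradients are excluded, as is the evaluation of one seed at several points.

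### 3.2 High-Probability Reliability Bound

Set
$$\kappa:=\frac{\varepsilon}{40},\qquad \lambda:=\max\Big\{6\sqrt{L\Delta},\ \kappa\Big(\frac\sigma\kappa\Big)^{q}\Big\},\qquad n:=\Big\lceil\frac{2\lambda}\kappa\Big\rceil,\qquad \gamma:=\frac{\varepsilon}{2L},\qquad J:=\lceil 8N\rceil .$$
One step draws $n$ stochastic gradients at the current point and projects each onto the ball of radius $\lambda$. It then averages them to obtain $\hat{\boldsymbol g}$ and moves by $-\gamma\hat{\boldsymbol g}/\|\hat{\boldsymbol g}\|$, staying in place if $\hat{\boldsymbol g}=\boldsymbol 0$. The method performs $\lceil\log(1/\delta)/J\rceil$ independent runs of $J$ steps from $\boldsymbol 0$.

**Theorem 1 (Additive cost of confidence)** *Let Assumptions 1 and 2 hold, with $\varepsilon^2\le L\Delta$ and $0<\delta<1$. With probability at least $1-\delta$, this method queries an $\varepsilon$-stationary point. Its number of samples is at most*
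$$C_\alpha\big(B+\sqrt N\big)\big(N+\log(1/\delta)\big).$$

For fixed $L,\Delta,\sigma$ and small $\varepsilon$ we have $B\ge\sqrt N$, so the bound is $\mathcal O(BN+B\log(1/\delta))$. In particular, failure probability $e^{-N}$ costs only a constant factor more than failure probability $1/2$.

## 4 Reliability Lower Bounds for All Linear Methods

**Theorem 2 (Lower bound for linear methods)** *For each $\alpha\in(1,2]$ there is a constant $C_\alpha$ with the following property. Let $0<\varepsilon\le\sigma$, $T\ge2$ and $N\ge C_\alpha(\log T)^{q+4}$. Then there is a problem in $\mathfrak P_\alpha$, of dimension at most $CNT^7$, on which every linear method with $T$ samples satisfies*
$$\mathbb P\Big(\|\nabla f(\boldsymbol w)\|>\varepsilon\ \text{ for all }\boldsymbol w\in\operatorname{span}\{\boldsymbol g^0,\dots,\boldsymbol g^{T-1}\}\Big)\ \ge\ \frac15\exp\Big(-\frac{C_\alpha\,T(\log T)^{q+4}}{B\,N^{\theta}}\Big). \tag{2}$$

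The span contains all iterates, their data-dependent averages and their geometric median. Choosing among these points does not help, even with exact function values and exact gradients available for the choice.

**Where the exponent comes from.** We outline the construction in units where $\varepsilon$ and $L$ are constants, ignoring logarithms. The objective has a valley of length $N$. A query can reach its bottom only if its coefficient row $h_t=(h_{t,s})_s$ satisfies $\|h_t\|_1\gtrsim N$. At the bottom lie many independent chains of length $K$, and finishing one takes about $KB$ queries. A group of *label* coordinates determines which chains a query sees.

Put $b=K^{-1/q}$. At an entropy cost of $1/(KB)$ per query, the oracle can conceal a label gradient of size $b$ and return Cauchy noise of scale $b$ in its place. Two rows at $\ell_1$ distance of order $N$ then receive labels about $bN$ apart. Switching chains over that distance requires a gradient of size $K/(bN)$. This gradient can be concealed when $K\le b^2N$, which is the condition $K\le N^\theta$.

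To finish a chain, the method must therefore use nearly the same row $KB$ times. Such rows rely on common samples, and a few outliers among those samples throw all of these queries out of the valley. Thus $\widetilde{\mathcal O}(T/(KB))$ outliers suffice to defeat the method.

**The Reliability Gap of Linear Methods.** Let $\mathfrak T_{\rm lin}(\varepsilon,\delta)$ be the least $T$ for which some linear method queries an $\varepsilon$-stationary point with probability at least $1-\delta$ on every problem in $\mathfrak P_\alpha$. Define $\mathfrak T_{\rm all}(\varepsilon,\delta)$ in the same way for arbitrary methods.

**Corollary 1 (Nonlinearity is necessary at high confidence)** *Fix $\alpha\in(1,2]$ and $L,\Delta,\sigma,a>0$, and let $\delta=\exp(-\varepsilon^{-a})$. As $\varepsilon\to0$,*
$$\mathfrak T_{\rm all}(\varepsilon,\delta)=\mathcal O\big(\varepsilon^{-q-\max\{2,a\}}\big),\qquad \mathfrak T_{\rm lin}(\varepsilon,\delta)=\Omega\Big(\frac{\varepsilon^{-q-2\theta-a}}{\log^{q+4}(1/\varepsilon)}\Big).$$
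*The ratio $\mathfrak T_{\rm lin}/\mathfrak T_{\rm all}$ grows at least polynomially in $1/\varepsilon$ whenever $a>4(\alpha-1)/(3\alpha-2)$. The lower bound also holds if success only requires an $\varepsilon$-stationary point in the span of the observed gradients.*

For example, take finite variance and $\delta=\exp(-\varepsilon^{-2})$. The method of Theorem 1 uses $\mathcal O(\varepsilon^{-4})$ samples, while every linear method needs $\widetilde\Omega(\varepsilon^{-5})$. As $\alpha\to1$, the exponent $\theta$ tends to one. The lower bound then approaches the product $BN\log(1/\delta)$, compared with the sum $BN+B\log(1/\delta)$ for the nonlinear method.

## 5 Conclusion

At sufficiently high confidence, linear methods cannot match a clipped and normalized method on smooth nonconvex problems with heavy-tailed noise. The obstruction lies in the gradients that they collect, so no choice of output from the span of those gradients removes it.

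The exact complexity of linear methods is not determined here. Restarting the SGD of Anonymous (2026, Theorem 1) uses $\mathcal O\big((N+BN^{q/2})\log(1/\delta)\big)$ samples for $N\ge1$ and $\delta\le1/2$. For $\alpha=2$ in the regime of Corollary 1, the optimal coefficient of $\log(1/\delta)$ therefore lies between $\varepsilon^{-3}$ and $\varepsilon^{-4}$, up to logarithms.

## REFERENCES

Anonymous. Convergence and reliability limits of standard nonconvex SGD under heavy-tailed noise. Submitted to ICLR 2027, 2026.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

A. Armacki, D. Bajović, D. Jakovetić, S. Kar, and A. H. Sayed. Tight long-term tail decay of (clipped) SGD in non-convex optimization. arXiv:2602.05657, 2026.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

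T. M. Chan. Approximate nearest neighbor queries revisited. *Discrete & Computational Geometry*, 1998.

A. Cutkosky and H. Mehta. High-probability bounds for non-convex stochastic optimization with heavy tails. *NeurIPS*, 2021.

M. Datar, N. Immorlica, P. Indyk, and V. Mirrokni. Locality-sensitive hashing scheme based on $p$-stable distributions. *SoCG*, 2004.

Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.

I. Fatkhullin, F. Hübler, and G. Lan. Can SGD handle heavy-tailed noise? arXiv:2508.04860, 2025 (version of September 2026).

S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 2013.

E. Gorbunov, M. Danilova, and A. Gasnikov. Stochastic optimization with heavy-tailed noise via accelerated gradient clipping. *NeurIPS*, 2020.

F. Hübler, I. Fatkhullin, and N. He. From gradient clipping to normalization for heavy tailed SGD. *AISTATS*, 2025.

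P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *Journal of the ACM*, 2006.

R. Jin, Y. Liang, and S. Zou. Why Adam can beat SGD: Second-moment normalization yields sharper tails. arXiv:2603.03099, 2026.

E. Knill, R. Laflamme, and L. Viola. Theory of quantum error correction for general noise. *Physical Review Letters*, 2000.

Z. Liu, T. D. Nguyen, T. H. Nguyen, A. Ene, and H. Nguyen. High probability convergence of stochastic gradient methods. *ICML*, 2023.

T. D. Nguyen, T. H. Nguyen, A. Ene, and H. Nguyen. Improved convergence in high probability of clipped gradient methods with heavy tailed noise. *NeurIPS*, 2023.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.

A. Sadiev, M. Danilova, E. Gorbunov, S. Horváth, G. Gidel, P. Dvurechensky, A. Gasnikov, and P. Richtárik. High-probability bounds for stochastic optimization and variational inequalities: the case of unbounded variance. *ICML*, 2023.

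H. Tverberg. A generalization of Radon's theorem. *Journal of the London Mathematical Society*, 1966.

J. Zhang, S. P. Karimireddy, A. Veit, S. Kim, S. Reddi, S. Kumar, and S. Sra. Why are adaptive methods good for attention models? *NeurIPS*, 2020.

# Appendices

## A Proof of Theorem 1

### A.1 Technical Lemma

**Lemma 1** *If $\|\nabla f(\boldsymbol w)\|\le\lambda/2$, then the estimate $\hat{\boldsymbol g}$ at $\boldsymbol w$ satisfies $\mathbb E\exp\big(\|\hat{\boldsymbol g}-\nabla f(\boldsymbol w)\|/\kappa\big)\le e^4$.*

### A.2 Proof of Theorem 1

Consider one run, and let $t$ count its steps. Put $e_t:=\|\hat{\boldsymbol g}^t-\nabla f(\boldsymbol w^t)\|$. We have $\langle\nabla f(\boldsymbol w^t),\hat{\boldsymbol g}^t/\|\hat{\boldsymbol g}^t\|\rangle\ge\|\nabla f(\boldsymbol w^t)\|-2e_t$, with the convention $\boldsymbol 0/0=\boldsymbol 0$. Smoothness then gives
$$f(\boldsymbol w^{t+1})\le f(\boldsymbol w^t)-\gamma\|\nabla f(\boldsymbol w^t)\|+2\gamma e_t+\gamma\varepsilon/4 . \tag{3}$$

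Let $\tau:=\min\{t:f(\boldsymbol w^t)-\min f>4\Delta\}\wedge J$. For $t<\tau$ we have $\|\nabla f(\boldsymbol w^t)\|\le\sqrt{8L\Delta}\le\lambda/2$. Applying Lemma 1 conditionally at each step gives $\mathbb E\exp(\sum_{t<\tau}e_t/\kappa)\le e^{4J}$. By Markov's inequality, with probability at least $1-e^{-J}$,
$$\sum_{t<\tau}e_t\le5\kappa J=\varepsilon J/8 .$$

Note that $4\Delta\le\gamma\varepsilon J\le4.5\Delta$. On the event above, summing (3) yields
$$f(\boldsymbol w^\tau)-\min f+\gamma\sum_{t<\tau}\|\nabla f(\boldsymbol w^t)\|\le\Delta+\frac{\gamma\varepsilon J}2\le\frac34\gamma\varepsilon J<4\Delta .$$
Hence $\tau=J$, and some queried point has gradient norm at most $3\varepsilon/4$.

The probability that all runs fail is at most $\delta$. The number of samples is at most $n(J+\log(1/\delta))$, and $n\le C_\alpha(B+\sqrt N)$. ∎

### A.3 Proof of Lemma 1

Write a sample as $X=\mu+Z$ with $\mu=\nabla f(\boldsymbol w)$, and let $\tilde X$ be its projection. Then
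$$\|\tilde X-X\|\le\|Z\|\mathbf 1_{\{\|Z\|>\lambda/2\}},\qquad \|\tilde X-\mu\|\le\min\{\|Z\|,2\lambda\}.$$
The choice of $\lambda$ gives $\sigma^\alpha\lambda^{1-\alpha}\le\kappa$. Therefore $\|\mathbb E\tilde X-\mu\|\le2\kappa$ and $\mathbb E\|\tilde X-\mathbb E\tilde X\|^2\le2\kappa\lambda$.

The vectors $Y_i:=(\tilde X_i-\mathbb E\tilde X)/(n\kappa)$ satisfy $\|Y_i\|\le1$ and $\sum_i\mathbb E\|Y_i\|^2\le1$. For independent, bounded, centered vectors in a Hilbert space, Pinelis (1994, Section 3) gives
$$\mathbb E\cosh\Big\|\sum_iY_i\Big\|\le\prod_i\Big(1+\mathbb E\big[e^{\|Y_i\|}-1-\|Y_i\|\big]\Big).$$
Since $e^u-1-u\le u^2$ on $[0,1]$, the product is at most $e$. Including the bias, the required expectation is at most $2e\cdot e^2\le e^4$. ∎

## B Proof of Theorem 2

### B.1 The Hard Problem

We first work with target accuracy $1$, noise level $\bar\sigma\ge1$ and a length parameter $R$. Section B.3 rescales the result.

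**Parameters.** Let $C_1\ge1$ be a sufficiently large constant depending on $\alpha$, and let $C_2\ge300$ be a sufficiently large absolute constant. Define
$$D:=\lceil\log_2(10T^2)\rceil,\qquad K:=\Big\lfloor\Big(\frac{R}{C_2D^2}\Big)^{\theta}\Big\rfloor,\qquad B_0:=\Big(\frac{\bar\sigma}{C_1D}\Big)^q,$$
$$m:=KB_0,\qquad b:=K^{-1/q},\qquad r:=\frac R{100},\qquad \rho:=\frac{br}3 .$$
We assume $R\ge C_\alpha D^{q+4}$, with the constant large enough that $K\ge5(C_1D)^q$. This is possible because $q/\theta=q+2$. The definition of $K$ gives $KD^2\le b^2R/C_2$. Consequently,
$$K\ge5D,\qquad m\ge2,\qquad bm^{1/q}=B_0^{1/q},\qquad \rho\ge\frac{KD^2}b\ge KD^2,\qquad DK\le\frac R{C_2}. \tag{4}$$

**The chain.** Fix smooth nondecreasing functions $\Psi,\Phi:\mathbb R\to[0,\infty)$ with the following properties:

- $\Psi=0$ on $(-\infty,1/2]$ and $\Psi=1$ on $[1,\infty)$.
- $\Phi'\ge2$ on $[-1,1]$ and $\Phi'=0$ outside $[-2,2]$.

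For $y\in\mathbb R^K$, with $y_0:=1$, let
$$F(y):=\sum_{i=1}^K\big[\Psi(-y_{i-1})\Phi(-y_i)-\Psi(y_{i-1})\Phi(y_i)\big].$$
Let $\operatorname{prog}(y)$ be the largest $i\ge1$ with $y_i\ne0$, and set $\operatorname{prog}(0)=0$.

**The cells.** Let $\psi:\mathbb R\to[0,1]$ be smooth and $8$-periodic. Require that $\psi=0$ on $[1,8]$, that $\psi=1$ on $[\frac1{2(D+1)},1-\frac1{2(D+1)}]$, and that $|\psi'|\le CD$ and $|\psi''|\le CD^2$. Let $\mathcal W:=\{0,\dots,D\}\times\{0,\dots,7\}^D$. For $\omega=(k,j)\in\mathcal W$ and a label $z\in\mathbb R^D$, put
$$\chi_\omega(z):=\prod_{i=1}^D\psi\Big(\frac{z_i}\rho-\frac k{D+1}-j_i\Big).$$

**The objective.** Write $\boldsymbol w=(x,z,y)$, where $x\in\mathbb R^2$, $z\in\mathbb R^D$, and $y=(y_\omega)_{\omega\in\mathcal W}$ with $y_\omega\in\mathbb R^K$. Let $x^*:=(R,0)$. Let $\eta:\mathbb R^2\to[0,1]$ be a smooth cutoff that equals $1$ for $\|x-x^*\|\le R/4$ and $0$ for $\|x-x^*\|\ge R/2$, with $\|\nabla\eta\|\le C/R$ and $\|\nabla^2\eta\|\le C/R^2$. Define
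$$f(\boldsymbol w):=4\sqrt{1+\|x-x^*\|^2}+\eta(x)G(z,y),\qquad G(z,y):=\sum_{\omega\in\mathcal W}\chi_\omega(z)F(y_\omega).$$
The dimension is $2+D+K(D+1)8^D\le CRT^7$.

**The oracle.** Put $M:=1000T^2$, $p_*:=(4M)^{-2}$ and $p_0:=\min\{1,1/(8B_0)\}$. Let $c_b(u):=b/(\pi(b^2+u^2))$ be the Cauchy density of scale $b$. A seed has four independent parts:

- $u$ is uniform on $[-M,M]$ with probability $p_*$, and is zero otherwise.
- $\zeta\in\mathbb R^D$ has independent coordinates with density proportional to $c_b(v)\min\{1,(bm/v)^2\}$.
- $A\sim\operatorname{Bernoulli}(p_0)$.
- $A'\sim\operatorname{Bernoulli}(1/m)$.

Let $\boldsymbol v(\boldsymbol w)$ be obtained from $\nabla_yf(\boldsymbol w)$ by keeping only coordinate $\operatorname{prog}(y_\omega)+1$ of each block $\omega$ and setting the others to zero. If $\operatorname{prog}(y_\omega)=K$, the whole block is set to zero. The oracle returns
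$$g_x=\nabla_xf+(0,u),\qquad g_z=mA'\,\nabla_zf+\zeta,\qquad g_y=\nabla_yf+\Big(\frac A{p_0}-1\Big)\boldsymbol v . \tag{5}$$
Neither the objective nor the oracle depends on the method.

### B.2 Technical Lemmas for the Proof of Theorem 2

**Lemma 2 (Objective)** *There is an absolute constant $\ell$ such that the following statements hold.*

1. *The function $f$ is $\ell$-smooth, attains its minimum, and satisfies $f(\boldsymbol 0)-\min f\le5R$.*
2. *At every point, $\|\nabla_xf\|\le5$, $\|\nabla_zf\|\le C\sqrt D\,b$ and $\|\boldsymbol v\|\le C\sqrt D$.*
3. *We have $\operatorname{prog}(\nabla_{y_\omega}f)\le\operatorname{prog}(y_\omega)+1$, and $\nabla_{y_\omega}f=0$ if $\eta(x)\chi_\omega(z)=0$.*
4. *If the last coordinate of every block $y_\omega$ is zero, then $\|\nabla f(\boldsymbol w)\|>1$.*

**Lemma 3 (Oracle)** *The oracle (5) satisfies Assumption 1 with noise level $\bar\sigma$.*

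For the remaining lemmas, fix a deterministic array in (1). View its rows as vectors $h_t\in\mathbb R^T$, with $h_{t,s}=0$ for $s\ge t$. Call an index $t$ *crowded* if at least $m$ indices $t'$ satisfy $\|h_t-h_{t'}\|_1\le r$.

**Lemma 4 (Few samples control all crowded rows)** *There is a set $S\subseteq\{0,\dots,T-1\}$ with $|S|\le2DT/m$ such that every crowded $t$ satisfies one of the following conditions:*

- *(a) $\|h_t\|_1<10r$.*
- *(b) Some $s\in S$ satisfies $|h_{t,s}|\ge r/T$ and $\sum_{s'>s}|h_{t,s'}|\le10r$.*

Let $\mathbb P$ be the law of the $T$ seeds. Define a second law $\mathbb Q$, under which all parts of all seeds remain independent, as follows:

- $u^s$ is uniform on $[-M,M]$ for $s\in S$, and is zero for $s\notin S$.
- The coordinates of $\zeta^s$ have density $c_b$.
- $A_s$ keeps its law, and $A'_s=0$.

Let $\mathcal E$ be the event that the last coordinate of every block $y_\omega$ vanishes in all of $\boldsymbol g^0,\dots,\boldsymbol g^{T-1}$.

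**Lemma 5 (Failure under the second law)** *We have $\mathbb Q(\mathcal E)\ge1/2$.*

**Lemma 6 (Entropy cost)** *We have $\mathrm{KL}(\mathbb Q\|\mathbb P)\le2Tp_*+CD^2T/m$.*

### B.3 Proof of Theorem 2

Fix a deterministic array. The data-processing inequality, applied to the indicator of $\mathcal E$, gives
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\mathbb Q(\mathcal E)\log\frac1{\mathbb P(\mathcal E)}-\log2 .$$
Since $4Tp_*<10^{-6}$, Lemmas 5 and 6 imply
$$\mathbb P(\mathcal E)\ge\tfrac14\exp\big(-2\,\mathrm{KL}(\mathbb Q\|\mathbb P)\big)\ge\tfrac15\exp(-CD^2T/m). \tag{6}$$
The problem and the right-hand side of (6) do not depend on the array. Conditioning on the array therefore extends (6) to every random array that is independent of the seeds.

On $\mathcal E$, every point in the span of the stochastic gradients satisfies the hypothesis of Lemma 2(4). Moreover,
$$m=KB_0\ge c_\alpha\,\bar\sigma^qR^\theta D^{-q-2}. \tag{7}$$

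It remains to rescale. Take $\bar\sigma=\sigma/\varepsilon$ and $R=N/(5\ell)$. Since $D\le C\log T$, the hypothesis on $N$ implies the assumption on $R$. Use the objective and oracle
$$\frac{\ell\varepsilon^2}{L}f\Big(\frac{L\boldsymbol w}{\ell\varepsilon}\Big),\qquad \varepsilon\,\boldsymbol g\Big(\frac{L\boldsymbol w}{\ell\varepsilon},\xi\Big).$$
By Lemmas 2 and 3, this problem belongs to $\mathfrak P_\alpha$. In the variable $L\boldsymbol w/(\ell\varepsilon)$, a linear method remains linear, with coefficients $Lh_{t,s}/\ell$. Gradient norms are multiplied by $\varepsilon$. Hence (6) and (7) give (2). ∎

### B.4 Proof of Lemma 2

*The chain.* Differentiating gives
$$\partial_iF=-\Psi(-y_{i-1})\Phi'(-y_i)-\Psi(y_{i-1})\Phi'(y_i)-\Psi'(-y_i)\Phi(-y_{i+1})-\Psi'(y_i)\Phi(y_{i+1}),$$
where the last two terms are absent for $i=K$. All terms vanish when $y_{i-1}=y_i=0$. Since $\nabla_{y_\omega}f=\eta\chi_\omega\nabla F(y_\omega)$, this proves part 3.

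All four terms are nonpositive. If $y_K=0$, let $i$ be the first index with $|y_i|<1$. Then $|y_{i-1}|\ge1$, so $\partial_iF\le-2$. Thus
$$y_K=0\quad\Longrightarrow\quad\|\nabla F(y)\|\ge2. \tag{8}$$
Also $|F|\le CK$ and $|\partial_iF|\le C$. The Hessian of $F$ is tridiagonal with bounded entries, so $\|\nabla^2F\|\le C$.

*The cells.* Fix $z$. For each shift $k$, at most one $j$ has $\chi_{(k,j)}$ or any of its derivatives nonzero at $z$. Hence at most $D+1$ terms of $G$ contribute at $z$, and $\|\boldsymbol v\|\le C\sqrt D$.

For each coordinate $i$, at most one shift $k$ puts $z_i/\rho-k/(D+1)$ at distance less than $1/(2(D+1))$ from an integer. There are $D$ coordinates and $D+1$ shifts, so some shift does this for no coordinate. Therefore
$$\text{for every }z\text{ there is an }\omega\text{ with }\chi_\omega(z)=1. \tag{9}$$

*Derivatives.* We have $\|\nabla\chi_\omega\|\le CD^{3/2}/\rho$ and $\|\nabla^2\chi_\omega\|\le CD^3/\rho^2$. Using (4),
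$$|G|\le CDK,\qquad \|\nabla_zG\|\le\frac{CD^{5/2}K}\rho\le C\sqrt D\,b,\qquad \|\nabla_yG\|\le C\sqrt{DK},$$
$$\|\nabla^2_{zz}G\|\le\frac{CD^4K}{\rho^2}\le C,\qquad \|\nabla^2_{zy}G\|\le\frac{CD^{5/2}\sqrt K}\rho\le C,\qquad \|\nabla^2_{yy}G\|\le C .$$
The last bound holds because $\nabla^2_{yy}G$ is block diagonal.

For $C_2$ large enough, $DK\le R/C_2$ gives $|G|\le R$, $\|\nabla G\|\le R$ and $|G|\,\|\nabla\eta\|\le1$. The product rule now bounds $\|\nabla^2f\|$ by an absolute constant $\ell$ and gives $\|\nabla_xf\|\le5$. This completes part 2.

Next, $f(\boldsymbol 0)\le4R+4$ and $f\ge4-R$. The minimum is attained because $f$ is coercive in $x$, periodic in $z$, and unchanged when the coordinates of $y$ are truncated to $[-2,2]$. This proves part 1.

For part 4, first suppose $\|x-x^*\|>R/4$. Since $R/4\ge1$, we get $\|\nabla_xf\|\ge2\sqrt2-1>1$. Otherwise $\eta(x)=1$, and (8) and (9) give a block with $\|\nabla_{y_\omega}f\|\ge2$. ∎

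### B.5 Proof of Lemma 3

Write $|X|_\alpha:=(\mathbb E\|X\|^\alpha)^{1/\alpha}$. A Bernoulli variable $Z$ with mean $p$ satisfies $\mathbb E|Z/p-1|^\alpha\le2p^{1-\alpha}$, so $|Z/p-1|_\alpha\le2p^{-1/q}$. If $p=1$, the variable $Z/p-1$ is zero. By Lemma 2(2) and (4),
$$\big|(A/p_0-1)\boldsymbol v\big|_\alpha+\big|(mA'-1)\nabla_zf\big|_\alpha\le C\sqrt D\,B_0^{1/q}.$$

The normalizing constant of the density of $\zeta_i$ lies in $[1/2,1]$, because $c_b$ puts mass $1/2$ on $[-b,b]$. Using $c_b(v)\le b/(\pi v^2)$,
$$\mathbb E|\zeta_i|^\alpha\le\frac{4b}\pi\int_0^\infty v^{\alpha-2}\min\{1,(bm/v)^2\}\,dv=\frac4\pi\Big(\frac1{\alpha-1}+\frac1{3-\alpha}\Big)b^\alpha m^{\alpha-1}.$$
Thus $|\zeta|_\alpha\le C_\alpha DB_0^{1/q}$. Finally, $\mathbb E|u|^\alpha\le p_*M^2=1/16$, so $|u|_\alpha\le1/4$.

Each of the four noise terms has mean zero. By Minkowski's inequality, their sum has $L^\alpha$ norm at most
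$$C_\alpha DB_0^{1/q}+\frac14=\frac{C_\alpha\bar\sigma}{C_1}+\frac14 .$$
This is at most $\bar\sigma$ when $C_1$ is large enough. ∎

### B.6 Proof of Lemma 4

Choose a maximal set of crowded indices whose rows have pairwise $\ell_1$ distances greater than $2r$, and call its members *centers*. The balls of radius $r$ around their rows are disjoint, and each contains the rows of at least $m$ indices. Hence there are at most $T/m$ centers. By maximality, we can assign every crowded $t$ to a center $c$ with $\|h_t-h_c\|_1\le2r$.

**Case 1: $\|h_c\|_1<8r$.** Every index assigned to $c$ satisfies (a).

**Case 2: $\|h_c\|_1\ge8r$.** Let $s_0$ be the largest index with $\sum_{s\ge s_0}|h_{c,s}|\ge8r$. Define weights
$$\mu_s:=0\ \ (s<s_0),\qquad \mu_{s_0}:=8r-\sum_{s>s_0}|h_{c,s}|,\qquad \mu_s:=|h_{c,s}|\ \ (s>s_0).$$
Then $0\le\mu_s\le|h_{c,s}|$ and $\sum_s\mu_s=8r$.

Fix an index $t$ assigned to $c$. If $|h_{t,s}|<\mu_s/2$, then $|h_{t,s}-h_{c,s}|>\mu_s/2$, so such indices $s$ have total weight at most $4r$. The indices with $\mu_s<2r/T$ have total weight at most $2r$.

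The remaining indices carry at least a quarter of the weight. Each of them satisfies $|h_{t,s}|\ge r/T$ and $s\ge s_0$. Therefore
$$\sum_{s'>s}|h_{t,s'}|\le\sum_{s'>s_0}|h_{c,s'}|+2r\le10r,$$
so each is a witness for (b).

Draw $2D$ indices independently from the distribution $\mu/(8r)$. The probability that none is a witness for $t$ is at most $(3/4)^{2D}\le2^{-D/2}<1/T$. By a union bound, some choice of $2D$ indices contains a witness for every $t$ assigned to $c$. Let $S$ be the union of these choices over all centers in Case 2. ∎

### B.7 Proof of Lemma 5

All probabilities in this proof are under $\mathbb Q$. Say that query $t$ *visits* $\omega$ if $\eta(x^t)\chi_\omega(z^t)\ne0$.

**Step 1: queries in a common cell have close rows.** Since $A'_s=0$, equation (5) gives $z^t=-\sum_sh_{t,s}\zeta^s$. By stability of the Cauchy law, the coordinates of $z^t-z^{t'}$ are independent Cauchy variables of scale $b\|h_t-h_{t'}\|_1$.

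Suppose $\|h_t-h_{t'}\|_1>r$. The scale then exceeds $3\rho$, so the density $p$ of each coordinate is at most $1/(3\pi\rho)$. Since $p$ is unimodal, comparison with its integral gives, for every $v$,
$$\sum_{k\in\mathbb Z}p(v+8\rho k)\le\max p+\frac1{8\rho}.$$
Thus a given coordinate lies within distance $\rho$ of $8\rho\mathbb Z$ with probability at most $2/(3\pi)+1/4<1/2$.

If $\chi_\omega(z^t)\chi_\omega(z^{t'})\ne0$ for some $\omega$, then all $D$ coordinates of $z^t-z^{t'}$ lie within distance $\rho$ of $8\rho\mathbb Z$. By a union bound over pairs, the following statement fails with probability at most $T^22^{-D}\le1/10$:
$$\text{any two queries that visit a common }\omega\text{ satisfy }\|h_t-h_{t'}\|_1\le r. \tag{10}$$

**Step 2: crowded queries visit no cell.** Let $t$ be crowded. In case (a) of Lemma 4, we use that the first coordinate of $g_x$ has no noise. This gives $|x^t_1|\le5\|h_t\|_1<R/2$, and hence $\eta(x^t)=0$.

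In case (b), let $s\in S$ be the witness, and write $x_2^t=-h_{t,s}u^s+Y+E$, where
$$Y:=-\sum_{s'\le s}h_{t,s'}\,\partial_{x_2}f(\boldsymbol w^{s'})-\sum_{s'\ne s}h_{t,s'}u^{s'},\qquad E:=-\sum_{s'>s}h_{t,s'}\,\partial_{x_2}f(\boldsymbol w^{s'}).$$
The queries $\boldsymbol w^{s'}$ with $s'\le s$ depend only on seeds drawn before time $s$. Hence $Y$ is independent of $u^s$. The term $E$ may depend on $u^s$, but it always satisfies $|E|\le5\cdot10r=R/2$.

If $\eta(x^t)\ne0$, then $|x_2^t|\le R/2$, and so $|Y-h_{t,s}u^s|\le R$. Conditionally on $Y$, this has probability at most
$$\frac{R}{|h_{t,s}|M}\le\frac{100T}M=\frac1{10T}.$$
The following statement therefore fails with probability at most $1/10$:
$$\text{no crowded query visits any }\omega. \tag{11}$$

Suppose that (10) and (11) both hold. If some $\omega$ had at least $m$ visits, then (10) would make each of its visitors crowded, contradicting (11). So every $\omega$ has fewer than $m$ visits.

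**Step 3: a chain with few visits is not finished.** Let $n_\omega(t)$ count the queries $s<t$ that visit $\omega$ and have $A_s=1$. We claim that block $\omega$ of every $\boldsymbol g^s$ with $s<t$ is supported on its first $n_\omega(t)$ coordinates.

The claim is empty for $t=0$. If it holds at $t$, then (1) gives $\operatorname{prog}(y^t_\omega)\le n_\omega(t)$. By Lemma 2(3) and (5), block $\omega$ of $\boldsymbol g^t$ is zero unless $t$ visits $\omega$. If $t$ does visit $\omega$, the support of this block ends no later than coordinate $\operatorname{prog}(y_\omega^t)+A_t$. This proves the claim at $t+1$.

Fix $\omega$, and let $I_s$ indicate that $s$ is one of the first $\lfloor m\rfloor$ visits to $\omega$. This indicator is determined before seed $s$ is drawn. Since $\mathbb E\,4^{A_s}\le e^{3p_0}$, the products $\prod_{s<t}4^{I_sA_s}e^{-3p_0I_s}$ form a supermartingale. As $p_0m\le K/8$,
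$$\mathbb Q\Big(\sum_sI_sA_s\ge K\Big)\le4^{-K}e^{3K/8}\le2^{-K}.$$
We have $|\mathcal W|\le16^D$ and $K\ge5D$. The probability that this happens for some $\omega$ is therefore at most $2^{-D}\le1/10$.

Outside the three exceptional events, $n_\omega(T)=\sum_sI_sA_s<K$ for every $\omega$, so $\mathcal E$ holds. Hence $\mathbb Q(\mathcal E)\ge7/10$. ∎

### B.8 Proof of Lemma 6

Both laws are product measures on the seeds, so the divergence is the sum of the divergences of the parts.

- Each $A_s$ contributes zero.
- Each $A_s'$ contributes $-\log(1-1/m)\le2/m$.
- For $s\notin S$, the variable $u^s$ contributes $-\log(1-p_*)\le2p_*$.
- For $s\in S$, it contributes $\log(1/p_*)\le CD$.

Now consider one coordinate of $\zeta^s$. The normalizing constant of its density is at most one, so the log-likelihood ratio at $v$ is at most $2\max\{0,\log(|v|/(bm))\}$. A Cauchy variable of scale $b$ exceeds $v$ in absolute value with probability at most $2b/(\pi v)$. The contribution of this coordinate is therefore at most
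$$2\int_{bm}^\infty\frac{2b}{\pi v}\,\frac{dv}v=\frac4{\pi m}\le\frac2m .$$

Adding the contributions and using $|S|\le2DT/m$ gives
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le2Tp_*+\frac{2T}m+\frac{2DT}m+CD|S|\le2Tp_*+\frac{CD^2T}m. \qquad∎$$

## C Proof of Corollary 1

For fixed problem constants, $N\asymp\varepsilon^{-2}$ and $B\asymp\varepsilon^{-q}$ with $q\ge2$. Thus $B\ge\sqrt N$ for small $\varepsilon$, and Theorem 1 gives the upper bound.

For the lower bound, suppose that a linear method with $T$ samples succeeds with probability at least $1-\delta$ on every problem. By adding a query if necessary, we may assume $T\ge2$. If $T>\varepsilon^{-q-2-a}$, the claimed bound already holds because $\theta<1$. Otherwise $\log T=\mathcal O(\log(1/\varepsilon))$, so Theorem 2 applies for small $\varepsilon$. It gives
$$C_\alpha T(\log T)^{q+4}\ge BN^\theta\log\frac1{5\delta}\asymp\varepsilon^{-q-2\theta-a}.$$
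Finally, $2\theta+a>\max\{2,a\}$ holds exactly when $a>2-2\theta=4(\alpha-1)/(3\alpha-2)$. ∎

## D Linear Methods with Matrix Coefficients

Fixed preconditioners, coordinate schedules and linear compressors lead to methods on $\mathbb R^{d'}$ of the form
$$\boldsymbol w^t=\boldsymbol c^t-\sum_{s<t}H_{t,s}\,\boldsymbol g^s,\qquad \boldsymbol c^0=\boldsymbol 0, \tag{12}$$
with deterministic vectors $\boldsymbol c^t$ and deterministic matrices $H_{t,s}$.

**Proposition 1** *Assume the hypotheses of Theorem 2, and let $d$ be the dimension of its hard problem. For every method (12) with $d'\ge7dT^4$, there is a problem in $\mathfrak P_\alpha$ on $\mathbb R^{d'}$ for which $\mathbb P(\min_{t<T}\|\nabla f(\boldsymbol w^t)\|>\varepsilon)$ is at least the right-hand side of (2).*

*Proof.* We find a subspace on which every $H_{t,s}$ compresses to a scalar. The argument is the one that Knill et al. (2000) use to construct quantum codes.

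Let $\nu\le T^2$ be the number of matrices, and put $n_0:=(d-1)(\nu+1)+1$. Choose unit vectors $v_1,\dots,v_{n_0}$ successively. Require each new vector to be orthogonal to all $\boldsymbol c^t$, and to $v_k$, $H_{t,s}v_k$ and $H_{t,s}^\top v_k$ for all earlier $k$ and all $t,s$. This is possible because $T+n_0(2\nu+1)<d'$.

Associate with $v_k$ the point $(v_k^\top H_{t,s}v_k)_{t,s}\in\mathbb R^\nu$. The theorem of Tverberg (1966) states that any $(d-1)(\nu+1)+1$ points of $\mathbb R^\nu$ can be partitioned into $d$ parts whose convex hulls share a point. Let $\mathcal I_1,\dots,\mathcal I_d$ be such parts and $(h_{t,s})$ a common point. Let $(\beta_k)_{k\in\mathcal I_i}$ be convex weights that represent this point in part $i$.

Let $U$ be the matrix with columns $\sum_{k\in\mathcal I_i}\sqrt{\beta_k}\,v_k$ for $i=1,\dots,d$. The orthogonality conditions give
$$U^\top U=I,\qquad U^\top\boldsymbol c^t=\boldsymbol 0,\qquad U^\top H_{t,s}U=h_{t,s}I .$$
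With $(f,\boldsymbol g)$ from Theorem 2, use the objective $f(U^\top\boldsymbol w)$ and the oracle $U\boldsymbol g(U^\top\boldsymbol w,\xi)$. This problem belongs to $\mathfrak P_\alpha$. The points $U^\top\boldsymbol w^t$ follow the scalar recursion (1), and gradient norms are preserved. Theorem 2 now gives the claim. ∎
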